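\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\title{The discrete oscillator transform:\\ A Chebotar\"ev theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an odd prime $p=2d+1$, Gurevich, Hadani and Sochen constructed a canonical
basis of eigenvectors of the discrete Fourier transform on $\F_p$. Expansion in
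this basis is the discrete oscillator transform $\Theta$. We prove that the
matrix of values of the even basis vectors on $\{0,\dots,d\}$ has no vanishing
minor, and that the same holds for the odd ones on $\{1,\dots,d\}$. (For
$p\equiv1\bmod4$ the construction leaves a choice of basis in one plane. We take
its two Gaussians, or almost any orthonormal basis.) We also determine which
minors of mixed parity vanish, provided that the parities are balanced or the
sample points form an arithmetic progression. One consequence is the sharp
uncertainty principle $|\supp f|+2|\supp\Theta f|\ge p+1$ for $f\neq0$. The
proofs use a reduction modulo $p$ under which the canonical eigenvectors become
truncated Hermite functions.
\end{abstract}

\section{Introduction}

Let $p=2d+1$ be an odd prime and let $\cH$ be the space of complex functions on
$\F_p$. The discrete Fourier transform (DFT) is the operator
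\[
F[f](\xi)=\frac1{\sqrt p}\sum_{x\in\F_p}\psi(\xi x)f(x),
\qquad \psi(x)=\zeta^x,\quad \zeta=e^{2\pi i/p}.
\]
Chebotar\"ev proved that no minor of its matrix vanishes \cite{SL}. An
equivalent statement is the uncertainty principle of Bir\'o, Meshulam and Tao
\cite{T}:
\[
|\supp f|+|\supp Ff|\ge p+1\qquad(f\ne0).
\]

Gurevich, Hadani and Sochen \cite{GHS,GH} added a third basis to the time and
frequency bases. The operator $F$ commutes with the action, in the Weil
representation, of a maximal torus $T_\w$ of $Sp=SL_2(\F_p)$. The character
vectors of this torus form a canonical eigenbasis $\phi_0,\dots,\phi_{p-1}$ of
$F$. The \emph{discrete oscillator transform} (DOT) $\Theta$ takes
$f=\sum a_n\phi_n$ to the sequence $(a_n)$. We call the indices with $a_n\ne0$
the \emph{modes} of $f$.

We ask whether Chebotar\"ev's theorem has a counterpart for this transform.
\emph{How many zeros can a function with $k$ modes have?} The question does not
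appear to have been considered. The values $\phi_n(x)$ are in general
exponential sums with no closed form, and what is known about them concerns
mainly their size and distribution. For unit vectors they are $O(p^{-1/2})$
\cite{KR,Ku,GHS2}. The argument of Donoho and Stark \cite{DS} turns this into
\begin{equation}\label{mult}
|\supp f|\cdot|\supp\Theta f|\ge cp
\end{equation}
with an absolute constant $c>0$. We know of no stronger general inequality in
the literature.

\subsection{Main results}

When $p\equiv1\pmod4$, one character space of $T_\w$ is a plane. It is spanned
by the two Gaussians $\psi(cx^2/2)$ with $c^2=-1$, and we use these as basis
vectors. The results of this subsection also hold for almost every orthonormal
basis of the plane (Remark \ref{unitary}).

Each $\phi_n$ is even or odd, so the matrix $\Phi=(\phi_n(x))$ is determined by
two square blocks. One consists of the even vectors on $\{0,\dots,d\}$ and the
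other of the odd vectors on $\{1,\dots,d\}$. Our main result, Theorem
\ref{minors}, contains the following statement.
\begin{quote}
\emph{Every minor of the even block and every minor of the odd block is
nonzero.}
\end{quote}
The theorem also treats two families of minors of $\Phi$ having $k_+$ even and
$k_-$ odd columns. If $k_+-k_-\in\{0,1\}$, the minor is nonzero for every
choice of rows. If the rows form an arithmetic progression, then for every
choice of columns the minor vanishes only when parity forces it to. We do not
settle all the remaining minors of mixed parity (Problem \ref{prob}).

It follows (Theorem \ref{up}) that a function with $k\ge1$ modes has at most
$2k-1$ zeros, that is,
\begin{equation}\label{add}
|\supp f|+2\,|\supp\Theta f|\ge p+1\qquad(f\neq0).
\end{equation}
Equality occurs for every $1\le k\le d$. For a function with about $\sqrt p$
modes, \eqref{mult} guarantees on the order of $\sqrt p$ nonzero values, whereas
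\eqref{add} guarantees about $p-2\sqrt p$. For even functions and for odd
functions we find all possible pairs $(\supp f,\supp\Theta f)$. We also show
that, for $2k\le d$, a function with at most $k$ unknown modes is determined by
the samples $f(1),\dots,f(2k)$.

\subsection{Hermite functions modulo $p$}

The name of the DOT comes from a group theoretic analogy with the harmonic
oscillator \cite{GHS2}. At a prime above $p$ the analogy becomes a congruence.
Write a function on $\F_p$ as a polynomial in the variable
$Y=\sqrt{\zeta-1}\,x$, and reduce its coefficients. With a suitable numbering
and normalization, $\phi_n$ becomes the Hermite function $H_n(u)e^{-u^2/2}$
modulo $u^p$, where $u$ is a multiple of the reduction of $Y$ (Proposition
\ref{hermite}).

Since $Y$ is $p$-adically small, a minor of $\Phi$ is governed by the lowest
Taylor coefficients of these functions. Its leading term is the product of a
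factor depending on the modes, which is always a unit, and a generalized
Vandermonde determinant in the sample points (Theorem \ref{leading}). All our
nonvanishing results come from this factorization.

\subsection{Earlier work}

Expanding a minor in powers of $\zeta-1$ is Chebotar\"ev's own method
\cite{SL}, and our unit computation is a form of the lemma on sparse
polynomials in Frenkel's proof \cite{Fr}. Garcia, Karaali and Katz \cite{GKK}
extended the theorem to compressions of the DFT, including the cosine and sine
transforms. Emmrich and Kunis \cite{EK} proved a real Vandermonde version.
Eigenvectors of the DFT with small support are studied in \cite{FK}.

The closest recent work is that of Li \cite{Li}. Using a cyclotomic expansion of
sums of quadratic phases, Li proved that for $p\ge5$ a nonzero vector has at most
$2p-2$ vanishing coordinates in the $p+1$ standard mutually unbiased bases
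together. Those bases diagonalize the unipotent subgroups of $Sp$. None of the
results just mentioned covers the basis attached to a torus.

It is classical that the two constituents of the Weil representation reduce
modulo $p$ to symmetric powers. Invariant lattices are constructed in
\cite{GM,Z,CP}, and Gilmer and Masbaum \cite{GM} identify the reduction of the
odd constituent explicitly. Proposition \ref{lattice} is a version of these
facts. We include its proof because we need to keep track of the values of
functions.

\subsection{Generalizations}

\subsubsection{Other tori}
We prove the theorems for every maximal torus of $Sp$ that is not upper
triangular. They therefore apply to the Hecke eigenfunctions \cite{KR} of a
quantized cat map of prime level $p$, when the map has trace different from
$\pm2$ and nonzero lower left entry modulo $p$. Corollary \ref{cat} describes
the zeros of all eigenfunctions of such a map.

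\subsubsection{Field extensions}
The construction of \cite{GHS} works over every finite field of odd order $q$,
but our main result does not extend to that generality. If $q>9$ is not prime,
the even block has a vanishing minor (Remark \ref{fq}).

\subsection{Structure of the paper}
We first recall the Weil representation and compute its reduction modulo $p$.
We then locate the canonical basis in the reduction and find the leading term of
a minor. The theorem on minors comes next, followed by the uncertainty principle
and its consequences.

\section{Minors of the Oscillator Transform}

\subsection{The Weil representation}

Let $\sigma$ be the Legendre character. For $c\in\F_p$ let
$G_c(x)=\psi(cx^2/2)$, and let $\gamma=p^{-1/2}\sum_xG_1(x)$. Gauss's evaluation
gives $\gamma=i^{-d}$, so $\gamma^2=\sigma(-1)$. The group $Sp$ is generated by
\[
\mathrm n_b=\begin{pmatrix}1&b\\0&1\end{pmatrix}\quad(b\in\F_p),\qquad
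\w=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We use the usual Schr\"odinger model of the Weil representation \cite{W,GHS}.
It is the unitary representation $\rho$ of $Sp$ on $\cH$ with
\[
\rho(\mathrm n_b)f=G_bf,\qquad \rho(\w)=\gamma F.
\]
These operators preserve parity. The torus $T_\w$ is the centralizer of $\w$.
Completing the square gives
\begin{equation}\label{gauss}
\rho(\w)\Big[\psi\Big(\frac{cx^2}2+bx\Big)\Big]
=\sigma(-c)\,\psi\Big(-\frac{(x+b)^2}{2c}\Big)\qquad(c\ne0).
\end{equation}

Let $\e_1,\e_2$ be the standard basis of the plane, and put $v_c=c\e_1+\e_2$.
Then
\begin{equation}\label{plane}
\mathrm n_bv_c=v_{c+b},\qquad \w v_c=-c\,v_{-1/c}\quad(c\neq0).
\end{equation}
Let $\mathbf 1_0$ be the delta function at $0$. The operator $F$ exchanges the
lines of $G_0$ and $\mathbf 1_0$, and $\w$ exchanges the lines of $v_0$ and
$\e_1$. Together with \eqref{gauss} and \eqref{plane}, this shows that the
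correspondence
\begin{equation}\label{lines}
\F_pv_c\longleftrightarrow\C G_c,\qquad
\F_p\e_1\longleftrightarrow\C\mathbf 1_0
\end{equation}
is $Sp$-equivariant.

\subsection{Reduction modulo $p$}

\subsubsection{The lattice}
Fix an extension of the $p$-adic valuation to $\C$. Let $\cO$ be its valuation
ring, $\mathfrak m$ the maximal ideal and $K$ the residue field, which is
algebraically closed of characteristic $p$. A tilde denotes reduction modulo
$\mathfrak m$. Reduction is a bijection on roots of unity of order prime to $p$,
and $\tilde\zeta=1$. Choose $\eps\in\mathfrak m$ with $\eps^2=\zeta-1$.

Represent $\F_p$ by the integers $-d,\dots,d$, and define
\[
Y(x)=\eps x,\qquad \Lambda=\cO[Y]\subset\cH.
\]
The function $Y$ is odd, takes $p$ distinct values, and satisfies
$\prod_{a=-d}^d(Y-\eps a)=0$. Hence $1,Y,\dots,Y^{p-1}$ is both a $\C$-basis of
$\cH$ and an $\cO$-basis of the ring $\Lambda$, and
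\[
\Lambda/\mathfrak m\Lambda=K[y]/(y^p),\qquad y=\tilde Y.
\]
The reduction of an element of $\Lambda$ always means its image in this ring.

The differences of distinct integers in $[-d,d]$ are units. By Lagrange
interpolation, every $\cO$-valued function is therefore a polynomial in $x$ over
$\cO$ of degree less than $p$. It follows that
\begin{equation}\label{small}
\text{a function with values in $\eps^p\cO$ lies in $\eps\Lambda$.}
\end{equation}

Put $E(z)=\sum_{m=0}^dz^m/m!$ and
\[
J_{c,b}(x)=G_c(x)\,\frac{\psi(bx)-\psi(-bx)}{2\eps}.
\]

\begin{lemma}\label{gaussians}
For $b,c\in\F_p$, the functions $G_c$ and $J_{c,b}$ lie in $\Lambda$, and
\[
\tilde G_c=E(cy^2/2),\qquad \tilde J_{c,b}=by\,E(cy^2/2).
\]
\end{lemma}

\begin{proof}
For every integer $N$ we have
\[
\zeta^N\equiv\sum_{m=0}^d\binom Nm\eps^{2m}\pmod{\eps^{p+1}\cO}.
\]
Take $N=c'x^2$, where the integer $c'$ represents $c/2$. The term of index $m$
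is $\frac1{m!}\prod_{l=0}^{m-1}(c'Y^2-l\eps^2)$. It lies in $\Lambda$ and
reduces to $(cy^2/2)^m/m!$. By \eqref{small}, this proves the statement about
$G_c$.

Next represent $b$ by an integer and take $N=bx$. Up to a function with values
in $\eps^p\cO$, the function $(\psi(bx)-1)/\eps$ equals
\[
\sum_{m=1}^d\frac{\eps^{m-1}}{m!}\prod_{l=0}^{m-1}(bY-l\eps).
\]
So it lies in $\Lambda$ and reduces to $by$. Since $\Lambda$ is a ring, the
statement about $J_{c,b}$ follows.
\end{proof}

\subsubsection{Binary forms}
From now on $\delta\in\{0,1\}$ denotes a parity, and $\ell=d-\delta$. Define a
linear isomorphism
\[
\iota:\Sym^d(K^2)\oplus\Sym^{d-1}(K^2)\longrightarrow K[y]/(y^p)
\]
by
\begin{equation}\label{iota}
\iota\left(\binom\ell m\e_1^m\e_2^{\ell-m}\right)=\frac{y^{2m+\delta}}{2^m\,m!}
\qquad(0\le m\le\ell).
\end{equation}
By the binomial theorem, $\iota(v_c^\ell)=y^\delta E(cy^2/2)$ for all $c\in K$.

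\begin{proposition}\label{lattice}
The lattice $\Lambda$ is stable under $\rho(Sp)$, and $\iota$ is
$Sp$-equivariant.
\end{proposition}

\begin{proof}
Since $p-1\ge\ell+1$, the forms $v_c^\ell$ with $c\in\F_p^\times$ span
$\Sym^\ell(K^2)$, by Vandermonde's determinant. By Lemma \ref{gaussians} and
Nakayama's lemma, the functions $G_c$ and $J_{c,1}$ with $c\ne0$ generate
$\Lambda$ as an $\cO$-module. It suffices to check both assertions on these
functions.

The operator $\rho(\mathrm n_b)$ replaces $c$ by $c+b$, in agreement with
\eqref{plane}. By \eqref{gauss},
\[
\rho(\w)G_c=\sigma(-c)G_{-1/c},\qquad
\rho(\w)J_{c,1}=\sigma(-c)\,\psi\big(-\tfrac1{2c}\big)J_{-1/c,\,-1/c}.
\]
Both lie in $\Lambda$. The number $\sigma(-c)$ reduces to $(-c)^d$, and the
values of $\psi$ reduce to $1$. So the reduction of $\rho(\w)$ takes
$\iota(v_c^\ell)$ to $(-c)^\ell\iota(v_{-1/c}^\ell)$. This again agrees with
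\eqref{plane}.
\end{proof}

\subsection{The canonical basis}

Fix a maximal torus $T\subset Sp$ that is \emph{not contained in the upper
triangular matrices}, for instance $T_\w$. It is cyclic, of order $p-1$ if split
and $p+1$ if non-split. Since $\e_1$ is not an eigenvector of $T$, its two
eigenlines in $K^2$ are spanned by $v_\alpha$ and $v_\beta$ for some
$\alpha\ne\beta$ in $K$. In the split case $\alpha,\beta\in\F_p$.

Let $\eta:T\to\C^\times$ be the character whose reduction gives the action on
$v_\beta$. It is faithful, and $T$ acts on $v_\alpha$ by $\tilde\eta^{-1}$.
Write $n\in\{0,\dots,p-1\}$ as $n=2j+\delta$, so that $0\le j\le\ell$, and put
\[
\mu_n=v_\alpha^{\ell-j}v_\beta^{\,j}\in\Sym^\ell(K^2).
\]
The $\mu_n$ form a basis of $\Sym^d\oplus\Sym^{d-1}$, and $T$ acts on $\mu_n$ by
$\tilde\eta^{\,n-d}$.

\begin{lemma}\label{basis}
The lattice $\Lambda$ has a basis $\phi_0,\dots,\phi_{p-1}$ such that
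\[
\tilde\phi_n=\iota(\mu_n),\qquad \phi_n(-x)=(-1)^n\phi_n(x),\qquad
\rho(g)\phi_n=\eta(g)^{n-d}\phi_n\quad(g\in T).
\]
If $T$ is split, one can take $\phi_0=G_\alpha$ and $\phi_{p-1}=G_\beta$.
\end{lemma}

\begin{proof}
Lift $\iota(\mu_n)$ to an element of $\Lambda$ with the parity of $n$, and apply
the projector $|T|^{-1}\sum_{g\in T}\eta(g)^{d-n}\rho(g)$. The projector
preserves parity. Since $p\nmid|T|$, Proposition \ref{lattice} shows that it
preserves $\Lambda$ and that its reduction fixes $\iota(\mu_n)$. The resulting
vectors form a basis because their reductions do.

If $T$ is split, then $G_\alpha$ and $G_\beta$ are character vectors by
\eqref{lines}. They reduce to $\iota(\mu_0)$ and $\iota(\mu_{p-1})$, and this
determines their characters.
\end{proof}

We fix such a basis, with the Gaussians in the split case, and define
$\Phi=(\phi_n(x))_{x,n}$ and $\Theta=\Phi^{-1}$. The characters $\eta^{n-d}$ are
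distinct, except that $n=0$ and $n=p-1$ give the same character when $T$ is
split. So this is the basis that \cite{GHS} attaches to $T$, up to scalars and
the choice in that one plane. The scalars and the numbering depend on the
valuation. They have no effect on zeros or on the parity of a vector.

For $T=T_\w$ we take $\alpha=\tilde\imath$ and $\beta=-\tilde\imath$. Then
$\eta(\w)=i$ by \eqref{plane}, and so
\[
F\phi_n=i^n\phi_n,
\]
just as for the Hermite functions. The next statement explains this resemblance.
It is not needed for the later proofs.

\begin{proposition}\label{hermite}
Let $T=T_\w$, and put $u=\lambda y$, where $\lambda^2=-\tilde\imath$. Then
$\tilde\phi_n$ is a nonzero multiple of the Taylor series of
$H_n(u)e^{-u^2/2}$, truncated modulo $u^p$ and reduced modulo $p$. Here $H_n$ is
the Hermite polynomial for the weight $e^{-u^2}$.
\end{proposition}

\begin{proof}
We have $v_\alpha+tv_\beta=\alpha(1-t)\e_1+(1+t)\e_2$. Raising this to the power
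$\ell$ and applying \eqref{iota} gives
\[
\sum_{j=0}^\ell\binom\ell jt^j\tilde\phi_{2j+\delta}
=y^\delta\sum_{m=0}^\ell\frac{(-u^2/2)^m}{m!}(1-t)^m(1+t)^{\ell-m}.
\]
Since $\ell\equiv-\delta-\frac12\pmod p$, the exponent $\ell-m$ may be replaced
by $-\delta-\frac12-m$ without changing the coefficients of $t^j$ for $j<p$. The
sum over $m$ then becomes a truncation of
\[
(1+t)^{-\delta-1/2}\exp\Big(-\frac{u^2}2\cdot\frac{1-t}{1+t}\Big)
=e^{-u^2/2}\sum_{j\ge0}L_j^{(\delta-1/2)}(u^2)(-t)^j,
\]
where we used the generating function of the Laguerre polynomials. Finally,
$H_{2j+\delta}(u)=(-4)^jj!\,(2u)^\delta L_j^{(\delta-1/2)}(u^2)$, and all the
constant factors involved are nonzero in $K$.
\end{proof}

\subsection{The leading term of a minor}

Let $X\subset\F_p$ and $I\subset\{0,\dots,p-1\}$ both have $k\ge1$ elements, and
let $\Phi_{X,I}=(\phi_n(x))_{x\in X,\,n\in I}$. Suppose that $I$ has $k_+$ even
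and $k_-$ odd elements. Let $M$ consist of the first $k_+$ even and the first
$k_-$ odd nonnegative integers:
\begin{equation}\label{M}
M=\{0,2,\dots,2k_+-2\}\cup\{1,3,\dots,2k_--1\}.
\end{equation}
Then $M\subset\{0,\dots,p-1\}$. We write $\Sigma M=k_+(k_+-1)+k_-^2$ for the sum
of its elements, and we use the convention $0^0=1$.

\begin{theorem}\label{leading}
There is a constant $c_I\in K^\times$, independent of $X$, such that
$\eps^{-\Sigma M}\det\Phi_{X,I}$ lies in $\cO$ and reduces to
\[
c_I\cdot\det(x^m)_{x\in X,\,m\in M}.
\]
\end{theorem}

\begin{proof}
Write $\phi_n=\sum_{m=0}^{p-1}b_{mn}Y^m$ with $b_{mn}\in\cO$. By parity,
$b_{mn}=0$ unless $m\equiv n\pmod2$. The Cauchy--Binet formula gives
\[
\det\Phi_{X,I}=\sum_{|M'|=k}\eps^{\Sigma M'}
\det(x^m)_{x\in X,\,m\in M'}\,\det(b_{mn})_{m\in M',\,n\in I}.
\]
Only sets $M'$ with $k_+$ even and $k_-$ odd elements contribute. Among these,
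$M$ is the unique one with the smallest sum. It remains to show that
$c_I=\det(\tilde b_{mn})_{m\in M,\,n\in I}$ is nonzero.

This matrix has one block for each parity. Fix $\delta$, and let
$j_1,\dots,j_h\in[0,\ell]$ be the integers $j$ with $2j+\delta\in I$. By
\eqref{iota},
\[
2^mm!\binom\ell m\,\tilde b_{2m+\delta,\,2j+\delta}
\]
is the coefficient of $s^m$ in $(1+\alpha s)^{\ell-j}(1+\beta s)^j$. In $K[[s]]$
we have
\[
(1+\alpha s)^{\ell-j}(1+\beta s)^j
=\sum_{l\ge0}\binom jl(1+\alpha s)^\ell z^l,
\qquad z=\frac{(\beta-\alpha)s}{1+\alpha s}.
\]
Since $\alpha\neq\beta$, the series $(1+\alpha s)^\ell z^l$ has order exactly
$l$. The block, whose rows are given by $0\le m<h$, is therefore the product of
an invertible triangular matrix and the matrix
$\big(\binom{j_a}l\big)_{0\le l<h,\,1\le a\le h}$. The latter has determinant
\[
\prod_{a<a'}(j_{a'}-j_a)\Big/\prod_{l<h}l!,
\]
which is nonzero in $K$ because the $j_a$ are distinct integers in $[0,d]$.
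\end{proof}

\subsection{Nonvanishing of minors}

Let $q_+(X)$ be the number of distinct squares of elements of $X$, and let
$q_-(X)$ be the number of distinct nonzero ones. The restrictions to $X$ of the
even functions form a space of dimension $q_+(X)$, and those of the odd
functions form a space of dimension $q_-(X)$. Hence $\det\Phi_{X,I}=0$ unless
\[
k_+\le q_+(X)\qquad\text{and}\qquad k_-\le q_-(X).
\]
We call $(X,I)$ \emph{admissible} when these two inequalities hold.

\begin{theorem}\label{minors}
Let $T$ be a maximal torus that is not upper triangular, with the basis fixed
after Lemma \ref{basis}. Then $\det\Phi_{X,I}\ne0$ in each of the following
cases.
\begin{enumerate}
\item[(a)] All elements of $I$ have the same parity, and $(X,I)$ is admissible.
\item[(b)] $k_+-k_-\in\{0,1\}$, and $X$ is arbitrary.
\item[(c)] $X$ is an arithmetic progression in $\F_p$, and $(X,I)$ is
admissible.
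\end{enumerate}
In particular, for $\delta=0,1$, every minor of the square matrix $(\phi_n(x))$
with $\delta\le x\le d$ and $n\equiv\delta\pmod2$ is nonzero.
\end{theorem}

Part (c) needs a determinant evaluation, which we carry out by the standard
method of identifying factors \cite{Kr}. Put $r=k_+-k_--1$ if $k_+>k_-$, and
$r=k_--k_+$ otherwise. Then $0\le r\le k$ and
$\Sigma M-\binom k2=\binom{r+1}2$.

\begin{lemma}\label{progression}
With the columns in increasing order, we have in $\mathbb{Q}[a]$
\[
\det\big((a+j)^m\big)_{0\le j<k,\,m\in M}
=\prod_{\substack{m,m'\in M\\ m<m'}}(m'-m)\
\prod_{\substack{c\in\mathbb{Z}\\ |c|<r}}(a-a_c)^{\nu_c},
\]
where $a_c=(c-k+1)/2$ and $\nu_c=\lceil(r-|c|)/2\rceil$. Moreover, for $|c|<r$
the set $X_c=\{a_c+j:0\le j<k\}\subset\mathbb{Q}$ satisfies $k_+>q_+(X_c)$ or
$k_->q_-(X_c)$.
\end{lemma}

\begin{proof}
Call the determinant $D(a)$. Unitriangular row operations replace $(a+j)^m$ by
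the $j$th forward difference of $a^m$. This difference is
$m(m-1)\cdots(m-j+1)a^{m-j}$ plus terms of lower degree. Hence $D$ has degree
$\Sigma M-\binom k2=\binom{r+1}2$, with leading coefficient
\[
\det\big(m(m-1)\cdots(m-j+1)\big)_{j,m}=\prod_{m<m'}(m'-m).
\]

Let $|c|<r$. The set $X_c$ runs in unit steps from $(c-k+1)/2\le0$ to
$(c+k-1)/2\ge0$, through integers or through half-integers. So
\[
q_+(X_c)=\Big\lceil\frac{k+|c|}2\Big\rceil,\qquad
q_-(X_c)=\Big\lfloor\frac{k+|c|}2\Big\rfloor.
\]
If $k_+>k_-$, then $k_+=(k+r+1)/2$, and $k_+-q_+(X_c)=\nu_c$. Otherwise
$k_-=(k+r)/2$, and $k_--q_-(X_c)=\nu_c$. As $\nu_c\ge1$, this proves the last
assertion.

At $a=a_c$ the even columns have rank at most $q_+(X_c)$ and the odd columns
have rank at most $q_-(X_c)$. So the matrix has corank at least $\nu_c$ there,
and $(a-a_c)^{\nu_c}$ divides $D$. These factors account for the whole degree,
since
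\[
\sum_{|c|<r}\nu_c
=\sum_{l=1}^r\Big(\Big\lceil\frac l2\Big\rceil+\Big\lfloor\frac l2\Big\rfloor\Big)
=\binom{r+1}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{minors}]
By Theorem \ref{leading}, it suffices to show that
$V=\det(x^m)_{x\in X,\,m\in M}$ is nonzero in $\F_p$.

(a) If $k_-=0$, then $V$ is the Vandermonde determinant of the squares $x^2$,
and admissibility says that these are distinct. If $k_+=0$, then $V$ is the same
determinant multiplied by $\prod_{x\in X}x$, and admissibility says that the
squares are distinct and nonzero.

(b) Here $M=\{0,1,\dots,k-1\}$, so $V$ is the Vandermonde determinant of $X$.

(c) Multiplying $X$ by a nonzero constant affects neither admissibility nor the
vanishing of $V$. So we may take $X=\{a,a+1,\dots,a+k-1\}$. The identity of
Lemma \ref{progression} has coefficients in $\mathbb{Z}[1/2]$ and can be reduced
modulo $p$. Its constant factor is prime to $p$, since
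$M\subset\{0,\dots,p-1\}$. Thus $V=0$ implies $a=a_c$ in $\F_p$ for some
$|c|<r$. In that case $X$ is the image of $X_c$, so $q_\pm(X)\le q_\pm(X_c)$,
and $(X,I)$ is not admissible.
\end{proof}

\begin{remark}\label{unitary}
For non-split $T$ the $\phi_n$ are orthogonal. For split $T$ the only
non-orthogonal pair is $\phi_0,\phi_{p-1}$. Fix an orthonormal basis of the
plane they span, and so identify its bases with $GL_2(\C)$. Each minor in
Theorem \ref{minors} is a polynomial on $GL_2(\C)$ that is nonzero at the pair
of Gaussians. Since $U(2)$ is connected and Zariski dense, the polynomial is
nonzero almost everywhere on $U(2)$. Hence Theorem \ref{minors} holds for almost
every orthonormal basis of the plane, and so do Theorem \ref{up} and Corollary
\ref{samples}, which use only Theorem \ref{minors} and parity. When the whole
basis is orthonormal, $\Theta=\Phi^*$, so the corresponding minors of $\Theta$
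are nonzero too.
\end{remark}

\begin{example}
For $p=5$ and $T=T_\w$, the even vectors take the following values at $x=0,1,2$,
up to scalars:
\[
(1,\zeta,\zeta^4),\qquad(1-\sqrt5,1,1),\qquad(1,\zeta^4,\zeta).
\]
The first and last are the Gaussians. Their sum and difference are orthogonal in
$\cH$, and the difference vanishes at $0$. So ``almost every'' cannot be
replaced by ``every'' in Remark \ref{unitary}.
\end{example}

\begin{remark}\label{fq}
The assumption on $T$ is necessary, since by \eqref{lines} an upper triangular
torus has $\mathbf 1_0$ as a character vector.

The assumption that the field is prime cannot be dropped either. Let $q=p^h>9$
with $h\ge2$, and consider $T_\w$ over $\F_q$, with the additive character
$\psi\circ\mathrm{Tr}$. Its character spaces have dimension at most one, with at
most one exception, which has dimension two \cite{GHS}. The operator
$\tau f(x)=f(x^p)$ commutes with $F$ and conjugates $\rho(\mathrm n_b)$ to
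$\rho(\mathrm n_{b^{1/p}})$. So it normalizes $\rho(T_\w)$ and permutes the even
one-dimensional character spaces.

At most $2p-1$ elements satisfy $x^p=\pm x$. The $\tau$-invariant even functions
therefore have codimension at least $(q-2p+1)/4>2$ among the even functions.
Hence some even $\phi$ spanning a character space has $\tau\phi\ne\phi$. Now
$\phi$ and $\tau\phi$ agree at $0$ and at $1$. If they are proportional, then
$\phi(0)=0$. Otherwise they give a vanishing $2\times2$ minor of the even block.
\end{remark}

\subsection{The uncertainty principle}

We keep the torus and the basis of Theorem \ref{minors}. A function of parity
$\delta$ is determined by its values on the half line
$R_\delta=\{\delta,\dots,d\}$.

\begin{theorem}\label{up}
\leavevmode
\begin{enumerate}
\item[(a)] A nonzero function $f$ with $k_+$ even and $k_-$ odd modes has at
most $\max(2k_+-2,\,2k_--1)$ zeros. In particular,
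\[
|\supp f|+2\,|\supp\Theta f|\ge p+1.
\]
Equality occurs for every value $1,\dots,d$ of $|\supp\Theta f|$.
\item[(b)] Let $A\subset R_\delta$, and let $I$ be a nonempty set of indices of
parity $\delta$. There is a function $f$ with $\supp\Theta f=I$ and
$R_\delta\cap\supp f=A$ if and only if $|A|+|I|\ge|R_\delta|+1$.
\item[(c)] A function with $k$ modes that is neither even nor odd cannot vanish
on an arithmetic progression of $k$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
(b) Put $Z=R_\delta\setminus A$ and $k=|I|$, so that the inequality reads
$|Z|\le k-1$. It is necessary by Theorem \ref{minors}(a). Suppose that it holds.
Let $U$ be the space of combinations $\sum_{n\in I}a_n\phi_n$ that vanish on
$Z$. By Theorem \ref{minors}(a), every rectangular submatrix of the block of
parity $\delta$ has full rank. Hence $\dim U=k-|Z|\ge1$, and any one further
condition $a_n=0$ with $n\in I$, or $f(x)=0$ with $x\in A$, defines a subspace
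of dimension $k-|Z|-1$. Any $f\in U$ outside these finitely many subspaces has
the required supports.

(a) If $k_+>k_-$, add odd indices to the set of modes until there are $k_+-1$ of
them. Otherwise add even indices until there are $k_-$ of them. This is possible
because there are $d+1$ even and $d$ odd indices in all. The enlarged set has
$N=\max(2k_+-1,\,2k_-)$ elements and satisfies the hypothesis of Theorem
\ref{minors}(b). So $f$ cannot vanish at $N$ points. For equality, apply (b)
with $\delta=1$, $|I|=k$ and $|A|=d+1-k$. The resulting odd function has
$2|A|=p+1-2k$ nonzero values.

(c) Suppose that $f$ vanishes on such a progression $X$, and let $I$ be its set
of modes. Then $\det\Phi_{X,I}=0$, so $(X,I)$ is not admissible, by Theorem
\ref{minors}(c). The even and odd parts of $f$ both vanish on $X\cap(-X)$. This
set has $k-q_+(X)$ points in $R_1$ and $k-q_-(X)$ points in $R_0$. If
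$k_+>q_+(X)$, the odd part has $k_-$ modes and more than $k_-$ zeros in $R_1$,
so it is zero by (b). If $k_->q_-(X)$, the even part is zero for the same
reason. Either case contradicts the hypothesis.
\end{proof}

\subsubsection{Sampling}

\begin{corollary}\label{samples}
Let $f$ and $f'$ each have at most $k$ modes. If they agree at $4k$ points, then
$f=f'$. The same conclusion holds if $2k\le d$ and they agree at $1,\dots,2k$.
\end{corollary}

\begin{proof}
Suppose that $f-f'$ has $h$ modes, where $1\le h\le2k$. By Theorem \ref{up}(a)
it has at most $4k-1$ zeros. If $2k\le d$, the progression $X=\{1,\dots,h\}$ has
$q_+(X)=q_-(X)=h$, so it is admissible for every set of $h$ modes. By Theorem
\ref{minors}(c), $f-f'$ cannot vanish on $X$.
\end{proof}

\subsubsection{Eigenfunctions of quantized cat maps}

\begin{corollary}\label{cat}
Let $g\in Sp$ have trace different from $\pm2$ and nonzero lower left entry. Let
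$W$ be an eigenspace of $\rho(g)$, of dimension $k$.
\begin{enumerate}
\item[(a)] If $g$ has odd order, then restriction to any $k$ points of $\F_p$ is
an isomorphism $W\to\C^k$.
\item[(b)] If $g$ has even order, then the functions in $W$ all have the same
parity $\delta$, and restriction to any $k$ points of $R_\delta$ is an
isomorphism $W\to\C^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The centralizer $T$ of $g$ is a maximal torus that is not upper triangular. Let
$N$ be the order of $g$. Since $\eta$ is faithful, $W$ is spanned by the
$\phi_n$ with $n$ in one residue class modulo $N$. If $N$ is even, these indices
have the same parity, and Theorem \ref{minors}(a) applies.

If $N$ is odd, then $2N$ divides $|T|$, so the class has equally many even and
odd members in $[0,|T|-1]$. The range $[0,p-1]$ is obtained from this one by
adding the even number $p-1$ or by removing the odd number $p$. Hence
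$k_+-k_-\in\{0,1\}$, and Theorem \ref{minors}(b) applies.
\end{proof}

In other words, each eigenspace is a maximum distance separable code on $\F_p$
or on the half line. For a single eigenspace, a bound of the same order on the
number of zeros can also be deduced from \cite{Li}, because an eigenvector has
equally many zeros in all the unbiased bases of one $g$-orbit. That argument
uses the symmetry of the vector, which a function with arbitrary modes does not
have.

\subsubsection{The remaining minors}
Theorem \ref{leading} shows that a minor is nonzero whenever
$\det(x^m)_{x\in X,\,m\in M}\ne0$ in $\F_p$. This determinant can vanish for an
admissible pair. For example, when $k_+=1$ and $k_-=2$ it vanishes as soon as
the three points of $X$ have sum zero. In such cases the leading term does not
decide the question.

\begin{problem}\label{prob}
Is $\det\Phi_{X,I}\ne0$ for every admissible pair $(X,I)$?
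\end{problem}

By the proof of Theorem \ref{up}(c), a positive answer would give
$|\supp f|+|\supp\Theta f|\ge p+1$ for every $f$ that is neither even nor odd.

\end{document}
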